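# Greedy Search for Sparse Linear Discriminant Analysis in Optimal, Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The greedy search of Yang, Lin and Li learns a $K$-sparse linear discriminant rule from $n$ observations of $p$ features in $O(Knp)$ operations. Its guarantees require $n\gg K^4\log p$ and a condition that prevents any wrong step. We remove that condition, reduce the sample size to the optimal order, and determine how much computation the problem requires. Suppose that the covariance matrix is unknown and well conditioned, and that the squared Mahalanobis distance is of order $\Delta$. With $T$ operations, where $p\log\log p\lesssim T\le np$, the minimax relative loss of separation is of order
$$
1\wedge\Big[\Big(1+\frac1\Delta\Big)\frac{K\log(ep/K)}{n}+\frac{Kp}{T}\Big\{\frac1\Delta+\frac1{\log(e\min\{np/T,\,p/K\})}\Big\}\Big].
$$
A greedy search with closed-form updates attains this rate. The lower bound holds for all algorithms and all classifiers, without any hardness assumption. In particular, when $p/K\to\infty$, the full-data minimax rate can be attained after reading a vanishing fraction of the data. We also find the joint requirement on $n$ and $T$ for exact variable selection.

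*Key words and phrases:* greedy search; linear discriminant analysis; minimax rate; sublinear time; variable selection.

## 1. Introduction

When features outnumber observations, linear discriminant analysis (LDA) is usually fitted under a sparsity assumption. Shao et al. (2011) thresholded the means and the covariance matrix. Cai and Liu (2011), Fan et al. (2012) and Mai et al. (2012) estimated a sparse discriminant direction by convex optimization. Kolar and Liu (2015) obtained selection consistency with order $K\log p$ observations under an irrepresentable condition, and also analyzed exhaustive search, which does not need that condition. Cai and Zhang (2019) attained the minimax excess risk by linear programming. They assumed that $\log p\asymp\log(p/K)$ and that $\Delta$ is bounded below and is $o\{n/(K\log p)\}$.

To avoid large optimization problems, Yang, Lin and Li (2023) proposed GS-LDA, which adds one feature at a time and costs $O(Knp)$ operations. They proved that it selects the correct features and loses a fraction $O_P(K\sqrt{(\log p)/n})$ of the separation between the classes. Their proof needs $K^4\log p=o(n)$, bounded mean differences, and increments bounded above and below. It also needs their Condition 4, under which the best relevant feature beats every irrelevant one at each step.

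We improve the assumptions, the rate and the cost together, and show that the resulting rate and cost are optimal. Our error bound needs only sparsity and bounded eigenvalues. For $\Delta\gtrsim1$, it gives a loss of order $K\log(ep/K)/n$ in $O\{np/\log(ep/K)\}$ operations. Thus the optimal rate costs less than one pass through the data, whereas the discriminant methods above read every entry. We also find that spare observations save time. Under strong separation, enlarging the sample can reduce the number of operations by a factor of up to $\log(ep/K)$, and by no more.

Several ingredients come from other settings.

- Elimination of candidates with growing samples originates in the bandit literature (Even-Dar et al., 2006; Karnin et al., 2013). It was applied to greedy regression by Rakotomamonjy et al. (2015), to online matching pursuit under an irrepresentable condition by Saad et al. (2020), and to marginal screening by Ouyang et al. (2025).
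- Murata and Suzuki (2018) used thresholded gradient steps with growing batches in regression with partly observed features. Their upper bounds hold up to logarithmic factors. Decreasing thresholds were studied by Ndaoud (2020).
- For a sparse mean in independent noise, adaptive sampling is known to remove the factor $\log p$, or to replace it by $\log K$ in exact recovery (Haupt et al., 2011; Malloy and Nowak, 2014). Our testing arguments follow the lower bounds of Arias-Castro et al. (2013) and Castro (2014).

To our knowledge, the matching bounds in $n$ and $T$ for LDA, and the logarithmic interaction between the two resources, are new.

Section 2 describes the algorithm, and Section 3 states its properties and the lower bounds. Section 4 treats non-normal data, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. A Budgeted Greedy Search Algorithm

We have $n$ independent observations from each of $N(\mu_0,\Sigma)$ and $N(\mu_1,\Sigma)$ on $\mathbb R^p$, and the classes are equally likely. Put
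$$\delta=\mu_0-\mu_1,\qquad \mu=(\mu_0+\mu_1)/2,\qquad \beta=\Sigma^{-1}\delta,\qquad \Delta_p=\delta^T\Sigma^{-1}\delta .$$
The Bayes error is $R_{Bayes}=\Phi(-\sqrt{\Delta_p}/2)$. Let $\mathcal M$ be the support of $\beta$, and let $m<M$ be positive lower and upper bounds for the eigenvalues of $\Sigma$. The data are held in an array. Reading one entry, drawing a random number, and performing an elementary real operation each cost one unit.

For a current direction $w$, define the score vector
$$v(w)=w+(\delta-\Sigma w)/M=\beta+(I-\Sigma/M)(w-\beta).\tag{2.1}$$
Suppose that $w$ is the Fisher direction based on a set $S$, and that $c\notin S$. Then $M^2v_c(w)^2$ is the numerator of the Mahalanobis increment used by GS-LDA, whose denominator lies in $[m,M]$. We therefore search for large scores. Unlike GS-LDA, we admit many features at once, allow features to leave, and spend few observations on unpromising ones.

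**Probes.** Two unused observations from each class give a *pair*
$$d=(x_0+x_0'-x_1-x_1')/2,\qquad z=(x_0-x_0'+x_1-x_1')/2 .$$
Here $d\sim N(\delta,\Sigma)$ and $z\sim N(0,\Sigma)$ are independent. Take $G$ new pairs, and compute $r_i=z_i^Tw$, $\hat V=G^{-1}\sum_i r_i^2$ and $i^*=\arg\max_i|r_i|$. The *$G$-probe* at $w$ is
$$U=w+\big(d_1-\hat V z_{i^*}/r_{i^*}\big)/M,\tag{2.2}$$
where the ratio is zero if $w=0$. Preparing it costs $O\{G(1+\|w\|_0)\}$, after which each requested coordinate costs $O(1)$. Measuring only the subjects with extreme scores is the idea of selective genotyping (Lander and Botstein, 1989).

**Screening.** For positive integers $s$ and $B$, the routine $\mathrm{Screen}(S,s,B)$ repeats the following step for $l=0,1,\dots$ while $|S|>s$. It averages $2^lB$ new independent probes on the coordinates in $S$, and retains the $\max(s,\lceil|S|/4\rceil)$ coordinates with the largest absolute averages. It returns the final $S$. Order statistics are found in linear time (Blum et al., 1973).

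Put $\rho=1-m/M$, and fix an integer $A>4$ with $\rho_1=\rho+2/\sqrt A<1$. The constants $c_1,\varepsilon,C_0,\dots,C_5$ depend only on $(m,M)$ and are chosen in the proofs.

> **Algorithm 1 (classification).** The inputs are $T$, an integer $k\ge1$, and $Q$ with $1\le Q\le\min(np/T,p/k)$.
>
> *Initialization.* Set $w=0$, $\Lambda=\log(eQ)$, $G=\lceil\sqrt Q\rceil$ and $s=\lceil Ap/Q\rceil$. Let $J$ be the least odd integer with $J\ge4+\log(p/k)$. Set $B=c_1T/p$ and $B_{\min}=C_2k(J/Q+1/\Lambda)$.
>
> *Iteration.* Let $B'$ run in increasing order through those numbers $B\rho_1^t$, $t=0,1,\dots$, that are at least $B_{\min}$.
> 1. Compute $S=\mathrm{Screen}(\{1,\dots,p\},s,\lceil B'\rceil)$ with $G$-probes at $w$.
> 2. On $S$, compute the coordinatewise median $\hat v$ of $J$ averages, each of $\lceil B'Q/J\rceil$ new 1-probes at $w$.
> 3. Put $\tau=C_1(1+\|w\|)\sqrt{J/(B'Q)}$. Replace $w_j$ by $\operatorname{sign}(\hat v_j)(|\hat v_j|-\tau)_+$ for $j\in S$, and by zero elsewhere.
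>
> *Output.* Call the last iterate $\hat w$. On its support, estimate $\mu$ by the average $\hat\mu$ of $\lceil BQ\rceil$ new observations from each class. Return $\hat D(x)=I\{\hat w^T(x-\hat\mu)\le0\}$.

For a sparsity bound $K$, the default inputs are $k=K$ and
$$Q=\max\{1,\min(np/T,\ p/K)\},\qquad \Lambda=\log(eQ).\tag{2.3}$$

Exact selection needs a second stage, which reuses $N$ reserved pairs. For these pairs, let $\tilde\delta=N^{-1}\sum d_i$ and $\tilde\Sigma=N^{-1}\sum z_iz_i^T$, and put $\tilde v(w)=w+(\tilde\delta-\tilde\Sigma w)/M$. These quantities are never formed in full.

A *resampled probe* has the form (2.2), with $\hat V=N^{-1}\sum r_i^2$ computed from the reserved pairs. Now $d_1$ is replaced by a uniformly drawn $d_i$, and $i^*$ is drawn with probability proportional to $r_i^2$. This is the $\ell_2$ sampling of Clarkson et al. (2012). Finally, let $\Pi$ keep the $s_0=AK$ entries of largest magnitude and then project onto the ball of radius $2\sqrt{\Delta/m}$ about zero.

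> **Algorithm 2 (selection).** The inputs are $T$, $K$, a bound $\Delta\ge\Delta_p$, a signal level $b$ and an error probability $\alpha$.
>
> *Initialization.* Run Algorithm 1 with the default inputs and set $w=\Pi(\hat w)$. Reserve $N=\lceil C_3(1+\Delta)\log(p/\alpha)/b^2\rceil$ new pairs. Set $B_*=\lceil C_5(1+\Delta/\Lambda)/b^2\rceil$.
>
> *Iteration.* Repeat $L=\lceil C_4\log(K/\alpha)\rceil$ times.
> 1. Put $\kappa(w)=\#\{j:|w_j|>b/2\}$ and $\bar w=\{1-\kappa(w)/N\}w$. Compute $S_1=\mathrm{Screen}(\{1,\dots,p\},s,B_*)$ with $G$-probes at $\bar w$.
> 2. Compute $S_2=\mathrm{Screen}(S_1,s_0,\lceil B_*Q\rceil)$ with resampled probes at $w$.
> 3. For $j\in S_2\cup\operatorname{supp}(w)$, put $w'_j=\tilde v_j(w)I\{|\tilde v_j(w)|>\varepsilon b\}$. Put $w_j'=0$ elsewhere, and replace $w$ by $\Pi(w')$.
>
> *Output.* Return $\widehat{\mathcal M}=\{j:|w_j|>b/2\}$.

## 3. Theoretical Properties

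The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve positive constants that depend only on $(m,M)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We use two conditions.

**Condition 1.** The eigenvalues of $\Sigma$ lie in $[m,M]$, where $0<m<M<\infty$.

**Condition 2.** The budget satisfies $C_0\,p\log\log(16p)\le T\le np$.

Condition 1 is also assumed by Yang, Lin and Li (2023) and by Cai and Zhang (2019). The lower limit in Condition 2 is slightly more than the cost of reading one observation. The upper limit loses nothing, since our lower bounds show that a larger budget does not improve the rates.

We begin with the estimated direction.

**Theorem 1.** *Under Conditions 1 and 2, Algorithm 1 uses at most $T/2$ operations and $n/2$ observations from each class. If $\|\beta\|_0\le K$ and $k\le K\le p/Q$, then*
$$E\|\hat w-\beta\|^2\lesssim\frac{Kp}{T}\Big\{\frac{(1+\Delta_p)\log(ep/k)}{Q}+1+\frac{\Delta_p}{\Lambda}\Big\}.$$
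*In particular, the default inputs give*
$$E\|\hat w-\beta\|^2\lesssim\frac{(1+\Delta_p)K\log(ep/K)}{n}+\frac{Kp}{T}\Big(1+\frac{\Delta_p}{\Lambda}\Big).\tag{3.1}$$

Algorithm 1 does not need to know $\Delta_p$. It can also be run without knowing $K$. If $T\ge n$, the inputs $k=1$ and $Q=np/T$ give (3.1) for every $K\le T/n$, with $\log(ep)$ in place of $\log(ep/K)$. From now on we use the default inputs (2.3).

We turn to variable selection. Let $\Theta'(K,\Delta,b)$ consist of the models satisfying Condition 1, $\|\beta\|_0\le K$, $\Delta_p\le\Delta$ and $|\beta_j|\ge b$ for all $j\in\mathcal M$. Every such model has $m|\mathcal M|b^2\le\Delta$, so we may assume $mKb^2\le\Delta$.

**Theorem 2.** *Let $0<\alpha\le1/8$ and $0<b\le1$, and consider the inequalities*
$$n\ge C_*\frac{(1+\Delta)\log(p/\alpha)}{b^2},\qquad T\ge C_*\frac{p\,(1+\Delta/\Lambda)\log(K/\alpha)}{b^2}.\tag{3.2}$$

*(a) Assume Condition 2 and $K\log^2(p/\alpha)\le p$. If (3.2) holds with a sufficiently large $C_*$, then Algorithm 2 uses at most $T$ operations, and $P(\widehat{\mathcal M}=\mathcal M)\ge1-\alpha$ throughout $\Theta'(K,\Delta,b)$.*

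*(b) Let $2\le K\le p$ and $\Delta\ge CKb^2$. Suppose that a procedure reads at most $T$ entries and recovers $\mathcal M$ with probability at least $1-\alpha$ throughout $\Theta'(K,\Delta,b)$. Then (3.2) holds with a small constant $C_*>0$.*

The assumption $K\log^2(p/\alpha)\le p$ affects only the cost. Without it, part (a) holds with $O(NKL)$ additional operations.

Under the conditions of Yang, Lin and Li (2023), we may take $b\asymp1$ and $\Delta\asymp K$. Indeed, their bound on $\delta$ gives $\Delta_p\lesssim K$. Also, the increment from adding $j$ to $\mathcal M\setminus\{j\}$ is at most $M\beta_j^2$, and they assume that it is bounded below. For $\alpha$ a fixed negative power of $p$, Theorem 2 therefore needs $O(K\log p)$ observations and $O(Kp\log p)$ operations. Their guarantee needs $n\gg K^4\log p$, at which the cost $Knp$ is of larger order than $K^5p\log p$. We do not use their Condition 4.

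Our main result concerns the misclassification error $R(D)$ of a classifier $D$, conditional on the training data. Define its *relative loss of separation* $\ell(D)\in[0,1]$ by
$$\min\{R(D),1/2\}=\Phi\big[-\{1-\ell(D)\}\sqrt{\Delta_p}/2\big].$$
This is the quantity bounded in Theorem 3(a) of Yang, Lin and Li (2023). Let $\Theta(K,\Delta)$ consist of the models satisfying Condition 1, $\|\beta\|_0\le K$ and $\Delta\le\Delta_p\le2\Delta$. Put
$$\psi=\Big(1+\frac1\Delta\Big)\frac{K\log(ep/K)}{n}+\frac{Kp}{T}\Big(\frac1\Delta+\frac1\Lambda\Big).$$

**Theorem 3.** *Let $\Delta>0$ and $1\le K\le p$.*

*(a) Under Condition 2, Algorithm 1 satisfies $\sup_{\Theta(K,\Delta)}E\,\ell(\hat D)\lesssim\min(1,\psi)$.*

*(b) Let $K\ge2$ and $n,T\ge1$. Every procedure that reads at most $T$ entries and returns a classifier $D$ satisfies $\sup_{\Theta(K,\Delta)}E\,\ell(D)\gtrsim\min(1,\psi)$.*

In both lower bounds, the procedure may be randomized, may choose its entries adaptively, and may compute without limit on what it has read. The classifier need not be linear. Theorem 3 has no minimum signal condition and places no restriction on $\Delta$.

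The normal hazard function is at most $1+x$ for $x\ge0$. Hence $\log\{R(D)/R_{Bayes}\}\lesssim(\Delta_p+\sqrt{\Delta_p})\ell(D)$ whenever $\ell(D)<1$. For $\Delta\gtrsim1$ and $\Delta\psi\to0$, it follows that
$$R(\hat D)/R_{Bayes}-1=O_P(\Delta\psi).$$

The first term of $\psi$ is the rate available with unlimited computation. Comparing the two terms gives the cost of attaining it.

**Corollary 1.** *Let $K\ge2$, suppose that the first term of $\psi$ tends to zero, and put*
$$T^*=\frac{np}{\log(ep/K)\,\min[\,1+\Delta,\ \log\{e\log(ep/K)\}\,]}.$$
*If $T^*\ge C_0p\log\log(16p)$, then order $T^*$ operations are necessary and sufficient to attain the full-data minimax rate over $\Theta(K,\Delta)$.*

## 4. Relaxation of the normality assumption

In Theorem 1, normality is needed only for the gain $\Lambda$. Suppose instead that the two classes have common covariance $\Sigma$, and that for some $\nu\ge3$,
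$$E\{a^T(x_y-\mu_y)\}^4\le\nu\,(a^T\Sigma a)^2\qquad(a\in\mathbb R^p,\ y=0,1).\tag{4.1}$$
Constants in this section may also depend on $\nu$.

**Proposition 1.** *Under (4.1) and Conditions 1 and 2, run Algorithm 1 with $G$ and $\Lambda$ replaced by 1. Then Theorem 1 holds with $\Lambda=1$. Conversely, let $2\le K\le p$. Every estimator $w$ that reads at most $T$ entries has $E\|w-\beta\|^2\gtrsim\Delta\min(1,Kp/T)$ in some model satisfying (4.1), Condition 1, $\|\beta\|_0\le K$ and $\Delta\le\Delta_p\le2\Delta$.*

Thus four moments suffice to estimate the Fisher direction at the normal-theory full-data rate in $O\{np/\log(ep/K)\}$ operations. The further saving from spare observations depends on the tails, and is not available over this larger class.

## 5. Discussion

For sparse LDA with a well-conditioned covariance matrix, we have determined the best error rate and the conditions for exact selection as functions of both sample size and computing time. These guarantees concern a modified search. A modification is necessary, since GS-LDA reads the whole array in its first step.

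The results are sharp up to constants that depend on $(m,M)$, and the algorithms use these two bounds. Algorithm 2 also uses $K$, $b$ and $\Delta$. We have not optimized the constants or studied numerical performance. The upper bounds leave open the budgets below order $p\log\log p$.

## Appendix: Proofs

### A.1 Probes and screening

**Lemma 1.** *A $G$-probe at $w$ has mean $v(w)$, and $\operatorname{Var}(U_j)\lesssim1+\|w\|^2/\log(eG)$ for every $j$.*

*Proof.* Assume $w\ne0$ and put $V=w^T\Sigma w$. Write $z_i=r_i\Sigma w/V+e_i$. The $e_i$ are centered, independent of all the $r_i$, and have coordinate variances at most $M$. Thus
$$\hat Vz_{i^*}/r_{i^*}=(\hat V/V)\Sigma w+\hat Ve_{i^*}/r_{i^*}.$$
This has mean $\Sigma w$. The variance of its $j$th coordinate is at most $2(\Sigma w)_j^2/G+M\,E(\hat V^2/r_{i^*}^2)$.

It remains to show that $E(\hat V^2/r_{i^*}^2)\lesssim V/\log(eG)$. By scaling, take $V=1$. The case $G=1$ is immediate. For $G\ge2$, use $\hat V\le r_{i^*}^2$, $E\hat V^2\le3$ and the Cauchy–Schwarz inequality to get
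$$E(\hat V^2/r_{i^*}^2)\le3/\log G+\{3P(r_{i^*}^2<\log G)\}^{1/2}.$$
The probability is at most $\exp\{-2G\Phi(-\sqrt{\log G})\}\lesssim1/\log^2G$. ∎

**Lemma 2.** *Run $\mathrm{Screen}(S,s,B)$ with independent probes of mean $v$ and coordinate variances at most $\sigma^2$. It uses at most $2B\sqrt{|S|/s}$ probes and $4B|S|$ probe coordinates. Suppose that $\#\{j:|v_j|>\omega\}\le s/2$, and put*
$$Y_j=(|v_j|-\omega)_+\,I\{j\in S\text{ is discarded}\}.$$
*Then $EY_j^2\lesssim\sigma^2/B$ for every $j$.*

*Proof.* If level $l$ is executed, then $|S|/4^l>s$, and its candidate set $S_l$ has $\lceil|S|/4^l\rceil\le2|S|/4^l$ elements. Summing over $l$ gives both counts.

Let $\xi$ be the error of the average at level $l$, and let $s'\ge\max(s,|S_l|/4)$ be the number retained. At least $s'/2$ retained coordinates have $|v_i|\le\omega$. If $j$ is discarded at this level, then $|v_j+\xi_j|\le\omega+|\xi_i|$ for each of them. Hence
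$$Y_j\le|\xi_j|+\Big(\frac2{s'}\sum_{i\in S_l}\xi_i^2\Big)^{1/2}.$$
The probes are independent of $S_l$, so the right side has $L_2$ norm at most $(1+\sqrt8)\sigma/\sqrt{2^lB}$. Summing over $l$ completes the proof. ∎

### A.2 Proof of Theorem 1

*Cost.* By Lemma 2 and $B'Q\ge J$, a round uses $O(\lceil B'\rceil Q)$ pairs. Every iterate has at most $s\lesssim p/Q$ nonzero entries, so a round costs $O(\lceil B'\rceil p)$ operations.

Since $B_{\min}\ge1/\Lambda$ and $\Lambda\le\log(ep)$, the number of rounds is $O\{\log(e+B\Lambda)\}$. Therefore
$$\sum\lceil B'\rceil\lesssim B+\log\log(16p)\le(c_1+1/C_0)T/p.$$
The output step obeys the same bounds as a round with $B'=B$. As $QT/p\le n$, both resource claims follow when $c_1$ is small and $C_0$ is large.

*The median.* Fix a round, condition on $w$, and write $v=v(w)$. For the analysis, define the median $\hat v$ on all coordinates, and put $\xi=\hat v-v$. By Lemma 1, we can choose $C_1$ so that each of the $J$ averages has coordinate standard deviations at most $\sigma_0=\tau/(2e)$.

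If $|\xi_j|>x$, at least half the averages err by more than $x$. Chebyshev's inequality therefore gives $P(|\xi_j|>x)\le(2\sigma_0/x)^J$. With $\zeta_j=(|\xi_j|-\tau)_+$, integration yields
$$E(\|\zeta\|^2\mid w)\le\frac{2p\tau^2e^{-J}}{J-2}\le k\tau^2.\tag{A.1}$$

*Stability.* Write $[X]=(E\|X\|^2)^{1/2}$, and let $w^+$ be the next iterate. For all $j$ we have $|w_j^+|\le|v_j|+\zeta_j$. By (2.1), $\|v\|\le\rho\|w\|+2\|\beta\|$. Since $B'\ge C_2kJ/Q$, (A.1) gives
$$[w^+]\le\rho[w]+2\|\beta\|+C_1C_2^{-1/2}(1+[w]).$$
Choose $C_2\ge1$ with $C_1C_2^{-1/2}\le(1-\rho)/2$. Then every iterate satisfies
$$[w]\lesssim1+\|\beta\|.\tag{A.2}$$

*Contraction.* Put $\omega=2\|v-\beta\|/\sqrt s$. At most $K+s/4\le s/2$ coordinates of $v$ exceed $\omega$ in magnitude, so Lemma 2 applies. We have
$$|w_j^+-\beta_j|\le|v_j-\beta_j|+\begin{cases}\zeta_j,&j\notin\mathcal M,\\ 2\tau+\zeta_j,&j\in\mathcal M\cap S,\\ \omega+Y_j,&j\in\mathcal M\setminus S.\end{cases}$$
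Because $K/s\le1/A$ and $\|v-\beta\|\le\rho\|w-\beta\|$,
$$\|w^+-\beta\|\le\rho_1\|w-\beta\|+2\sqrt K\tau+\|\zeta\|+\|Y_{\mathcal M}\|.$$
Let $\Gamma=(1+\Delta_p)J/Q+1+\Delta_p/\Lambda$. Note that $\|\beta\|^2\le\Delta_p/m$ and $\log(eG)\ge\Lambda/2$. Lemmas 1 and 2, (A.1) and (A.2) give
$$[w^+-\beta]\le\rho_1[w-\beta]+C\sqrt{K\Gamma/B'}.$$

Let $t_*\ge0$ be the number of rounds, so that $B\rho_1^{t_*}<B_{\min}$. Iterating,
$$[\hat w-\beta]\le\rho_1^{t_*}\|\beta\|+C\sqrt{K\Gamma/B}\sum_{t\ge0}\rho_1^{t/2}.$$
The square of the first term is at most $B_{\min}\|\beta\|^2/B\lesssim K\Gamma/B$. This proves the general bound.

If $Q=np/T$, (3.1) follows directly. If $Q=p/K$, it follows from $\log(ep/K)/Q=\Lambda/Q\lesssim1/\Lambda$. ∎

### A.3 Proof of Theorem 2(a)

Choose $\varepsilon\in(0,1/4)$ so that $\rho_2=(\rho_1+3\varepsilon)/(1-3\varepsilon)<1$. Put $K'=|\mathcal M|$. Let $\beta^\circ$ equal $\tilde\Sigma_{\mathcal{MM}}^{-1}\tilde\delta_{\mathcal M}$ on $\mathcal M$ and zero elsewhere, and put $\bar\beta=(1-K'/N)\beta^\circ$.

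**Lemma 3.** *If $C_3$ is large, the following hold together with probability at least $1-\alpha/2$.*

1. *$\|(\tilde\Sigma-\Sigma)_{SS}\|\le\varepsilon M$ for all $|S|\le4s_0$, and $N^{-1}\sum_i(d_{ij}-\tilde\delta_j)^2\le2M$ for all $j$.*
2. *$|\beta_j^\circ-\beta_j|\le\varepsilon|\beta_j|$ for all $j$, and $\|\beta^\circ-\beta\|\le\sqrt K\,b$.*
3. *$\|v(\bar\beta)-\beta\|_\infty\le\varepsilon^2b$ and $\|\tilde v(\beta^\circ)-\beta^\circ\|_\infty\le\varepsilon^2b$.*

*Proof.* We use two standard facts about a matrix $H$ with $NH\sim\mathrm{Wishart}_r(N,I)$.

- If $r+x\le N$, then $\|H-I\|\lesssim\sqrt{(r+x)/N}$ with probability at least $1-2e^{-x}$ (Vershynin, 2012, Corollary 5.35).
- If $F$ is a fixed $r\times r'$ matrix with orthonormal columns, then $N(F^TH^{-1}F)^{-1}\sim\mathrm{Wishart}_{r'}(N-r+r',I)$ (Muirhead, 1982, Theorem 3.2.11).

Since $mKb^2\le\Delta$, we have $N\gtrsim C_3K\log(p/\alpha)$. The first fact and a union bound give item 1.

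Next suppose that $K'\ge1$. Put $\theta=\Sigma_{\mathcal{MM}}^{1/2}\beta_{\mathcal M}$ and $H=\Sigma_{\mathcal{MM}}^{-1/2}\tilde\Sigma_{\mathcal{MM}}\Sigma_{\mathcal{MM}}^{-1/2}$. Then $\|\theta\|^2=\Delta_p$ and
$$\Sigma_{\mathcal{MM}}^{1/2}(\bar\beta-\beta)_{\mathcal M}=\{(1-K'/N)H^{-1}-I\}\theta+(1-K'/N)H^{-1}Z/\sqrt N,$$
where $Z$ is standard normal and independent of $H$.

Take the inner product with a fixed vector. For the first term, apply the second fact to an orthonormal basis of the span of that vector and $\theta$. Then apply the first fact to the resulting Wishart matrix, whose dimension is at most two. The second term is conditionally normal, and $\|H^{-1}\|\le2$ with the required probability. Thus for each fixed $a$, with probability at least $1-\alpha/(20p)$,
$$|a^T(\bar\beta-\beta)|\lesssim\|a\|\sqrt{(1+\Delta)\log(p/\alpha)/N}\le\|a\|\,b/\sqrt{C_3}.$$
This is trivial when $K'=0$.

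Taking $a$ to be each row of $I-\Sigma/M$ gives the first half of item 3. Taking the coordinate vectors gives item 2, because
$$\beta^\circ-\beta=\frac{\bar\beta-\beta+(K'/N)\beta}{1-K'/N},\qquad \frac KN\lesssim\frac1{C_3},\qquad\frac{K\|\beta\|}{N}\lesssim\frac{\sqrt K\,b}{C_3}.$$

Finally, $\tilde\delta-\tilde\Sigma\beta^\circ$ vanishes on $\mathcal M$. For $j\notin\mathcal M$, put $a_j=\Sigma_{\mathcal{MM}}^{-1}\Sigma_{\mathcal Mj}$, so that $\delta_j=a_j^T\delta_{\mathcal M}$. The residuals $e_{ij}=z_{ij}-a_j^Tz_{i\mathcal M}$ and $e_{ij}'=d_{ij}-a_j^Td_{i\mathcal M}$ are centered normal variables, independent of the coordinates in $\mathcal M$. Moreover,
$$(\tilde\delta-\tilde\Sigma\beta^\circ)_j=N^{-1}\sum_i(e_{ij}'-e_{ij}z_i^T\beta^\circ).$$
Given the coordinates in $\mathcal M$, this is centered normal with variance at most $M(1+\beta^{\circ T}\tilde\Sigma\beta^\circ)/N$. That variance is $O\{(1+\Delta)/N\}$ when item 2 holds and $\|\tilde\Sigma_{\mathcal{MM}}\|\le2M$. A union bound finishes the proof. ∎

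Condition on reserved pairs for which the conclusions of Lemma 3 hold. A resampled probe has mean $\tilde v(w)$, and
$$E(\hat Vz_{i^*j}/r_{i^*})^2\le\hat V\tilde\Sigma_{jj}\le4M^2\|w\|^2$$
for $s_0$-sparse $w$. Its coordinate variances are therefore $O(1+\Delta)$ at every iterate.

*The two scores.* Fix a round, condition on $w$, and put $g=w-\beta^\circ$. Since $|\beta_j^\circ|\ge3b/4$ on $\mathcal M$,
$$|\kappa(w)-K'|\le\min(s_0,16\|g\|^2/b^2)\le4\sqrt{s_0}\,\|g\|/b.$$
Consequently, the vector
$$g'=\bar w-\bar\beta-g=-\frac{\kappa(w)}Ng+\frac{K'-\kappa(w)}N\beta^\circ$$
satisfies $\|g'\|\lesssim\|g\|/C_3$. For large $C_3$, it follows that $\|g'\|\le\varepsilon\|g\|$. Define
$$y_j=|\{(I-\Sigma/M)g\}_j|+|\{(I-\Sigma/M)g'\}_j|+|\{(\tilde\Sigma-\Sigma)g\}_j|/M.$$
Lemma 3 gives $\|y_S\|\le(\rho+2\varepsilon)\|g\|\le\|g\|$ whenever $|S|\le2s_0$. It also gives
$$|v_j(\bar w)-\beta_j|\le y_j+\varepsilon^2b,\qquad|\tilde v_j(w)-\beta_j^\circ|\le y_j+\varepsilon^2b\,I\{j\notin\mathcal M\}.\tag{A.3}$$

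Put $\omega=\varepsilon^2b+2\|g\|/\sqrt{s_0}$. Each of the two score vectors has at most $K+s_0/4\le s_0/2$ coordinates exceeding $\omega$ in magnitude. As $s\ge s_0$, Lemma 2 applies to both screens. Let $Y_j$ be the sum of the two variables it provides. Since $Q\ge\Lambda$, a large $C_5$ ensures
$$EY_j^2\le C\Big(\frac{1+\Delta/\Lambda}{B_*}+\frac{1+\Delta}{B_*Q}\Big)\le\varepsilon^2b^2/4.\tag{A.4}$$

*Contraction.* Let $w^+$ be the new vector after truncation to $s_0$ entries and before projection. There are three cases in which $w_j^+-\beta_j^\circ$ can be nonzero.

- If $j\notin\mathcal M$ and $w_j^+\ne0$, then $|w_j^+|>\varepsilon b$. So (A.3) gives $(1-\varepsilon)|w_j^+|\le y_j$.
- If $j\in\mathcal M$ and $w_j^+\ne0$, then $|w_j^+-\beta_j^\circ|\le y_j$.
- If $j\in\mathcal M$ and $w_j^+=0$, then $j$ failed the threshold, was removed by truncation, or was lost in a screen. Truncation implies $|\tilde v_j(w)|\le\omega$, and loss in a screen requires $w_j=0$. In each event, (A.3) gives
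$$\min(|\beta_j|,|\beta_j^\circ|)-\varepsilon b\le y_j+2\|g\|/\sqrt{s_0}+Y_jI\{w_j=0\}.$$
By item 2 of Lemma 3, the left side is at least $(1-3\varepsilon)|\beta_j^\circ|$.

The set $F=\{j\in\mathcal M:w_j=0\}$ has at most $4\|g\|^2/b^2$ elements. Thus (A.4) gives $E\|Y_F\|^2\le\varepsilon^2\|g\|^2$. Combining the three cases,
$$(1-3\varepsilon)\|w^+-\beta^\circ\|\le(\rho_1+2\varepsilon)\|g\|+\|Y_F\|.$$
Hence $E(\|w^+-\beta^\circ\|^2\mid w)\le\rho_2^2\|g\|^2$. The ball contains $\beta^\circ$, so projection cannot increase this distance.

*Conclusion.* The estimate $\hat w$ is independent of the reserved pairs, and (3.1) and (3.2) give $E\|\hat w-\beta\|^2\lesssim Kb^2$. Truncation to $s_0\ge K$ entries at most doubles the distance to $\beta$. By Lemma 3, the initial iterate therefore has $E\|g\|^2\lesssim Kb^2$.

Selection is exact if the final $\|g\|$ is less than $b/4$. By Markov's inequality, this fails with probability at most $CK\rho_2^{2L}$, which is at most $\alpha/2$ for large $C_4$.

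A round uses $O(B_*Q)$ new pairs and $O(pB_*+NK)$ operations. Here we use Lemma 2, $KQ\le p$, and the alias method, which draws $i^*$ in constant time after $O(N)$ preparation (Vose, 1991). Since $\Lambda\le\log(p/\alpha)$ and $K\log^2(p/\alpha)\le p$, we have $NK\lesssim pB_*$. For large $C_*$, (3.2) and $QT/p\le n$ show that the second stage fits into the remaining $T/2$ operations and $n/2$ observations per class. ∎

### A.4 Proof of Theorem 3(a)

We first show that, for standard normal $Z$, $a\ge0$ and real $o$,
$$P(|Z+o|\le a)\ge P(|Z|\le ae^{-o^2/2}).\tag{A.5}$$
With $\lambda=e^{-o^2/2}$, the difference between the two sides is
$$2\lambda\int_0^a\phi(x)\{\cosh(ox)-e^{(1-\lambda^2)x^2/2}\}\,dx.$$
It vanishes at $a=0$ and at $a=\infty$. Since $x^{-2}\log\cosh(ox)$ is nonincreasing, the integrand changes sign at most once, from positive to negative. This proves (A.5).

Write $\|w\|_\Sigma^2=w^T\Sigma w$. If $\hat w^T\delta\le0$, then $\|\hat w-\beta\|_\Sigma^2/\Delta_p\ge1\ge\ell(\hat D)$.

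Otherwise, let $\varphi$ be the angle between $\hat w$ and $\beta$ in this norm. Put $a=\sqrt{\Delta_p}\cos(\varphi)/2$ and $o=\hat w^T(\hat\mu-\mu)/\|\hat w\|_\Sigma$. Then $1-2R(\hat D)=P(|Z+o|\le a)$, with $a$ and $o$ held fixed. By (A.5),
$$\ell(\hat D)\le1-e^{-o^2/2}\cos\varphi\le\sin^2\varphi+o^2/2\le\|\hat w-\beta\|_\Sigma^2/\Delta_p+o^2/2.$$
Given $\hat w$, the variable $o$ is centered normal with variance $1/(2\lceil BQ\rceil)\lesssim p/(T\Lambda)\le\psi$. The result follows from (3.1) and $\ell\le1$. ∎

### A.5 Models for the lower bounds

Multiplying the data by a constant, we may assume $m<1<M$. This changes $b$ only by a constant factor. Fix $r_0\in(0,1/4]$ with $(1-r_0)^2\ge m$ and $(1+r_0)^2\le M$.

In the remaining proofs, $k=\lceil K/4\rceil$. For $2\le K\le p$, we have $2k\le K$ and $p-2k+1\ge p/4$. Call the first $k$ coordinates *anchors*, and let $\mathbf e$ be the unit vector equal to $k^{-1/2}$ on them.

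Take $h>0$, $a\in\{0,1\}$, and a vector $u$ that vanishes on the anchors, with $\|u\|\le r_0$ and $\|u\|_\infty^2\le1/k$. Define the two classes by
$$x=(I-au\mathbf e^T)\{\pm h(\mathbf e+u)+Z\},\qquad Z\sim N(0,I).\tag{A.6}$$
The matrix has determinant one and inverse $I+au\mathbf e^T$. Condition 1 holds, and
$$\Delta_p=4h^2(1+\|u\|^2),\qquad\beta=2h\,\eta_u,\qquad\eta_u=(1+a\|u\|^2)\mathbf e+u.$$
Put $W=\pm h$ if $a=0$, and $W=-\mathbf e^TZ$ if $a=1$. Given the label and the anchors, the other coordinates are independent $N(Wu_j,1)$ variables.

Fix a procedure, and assume without loss of generality that it reads no entry twice. Its *transcript* consists of its random seed and the entries it reads. Let $P_u$ be the joint law of the transcript and all anchor entries. Let $I_j$ be the sum of $W_i^2$ over the rows $i$ in which column $j$ is read. If $u'-u$ has a single nonzero entry $\pm\gamma$, in column $j$, the chain rule gives
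$$\mathrm{KL}(P_u,P_{u'})=\tfrac12\gamma^2E_uI_j\le n\gamma^2EW^2.\tag{A.7}$$

The next lemma limits what can be gained by seeking out rows with large $|W_i|$. It is the source of $\Lambda$ in the lower bounds.

**Lemma 4.** *If at most $T$ entries are read, then $E_u\sum_jI_j\le\mathcal I$, where $\mathcal I=h^2T$ for $a=0$ and $\mathcal I=CT\Lambda$ for $a=1$.*

*Proof.* The case $a=0$ is immediate. Let $a=1$, and let $t_i\le p$ be the number of entries read in row $i$.

Each choice of entry depends only on the seed and the earlier entries. Given the transcript, $W_i$ therefore has the ordinary normal conditional law given the entries read in its row. Denote this law by $N(\bar W_i,V_i)$. The coordinates of $\operatorname{Cov}(x,W)=u-\mathbf e$ have squares at most $1/k$, and $\lambda_{\min}(\Sigma)\ge1/2$. Hence
$$0\le1-V_i\le\min(1,2t_i/k).$$

Put $f_i=\exp(\bar W_i^2/4)-1$. Conditioning on the transcript gives
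$$\sqrt2=Ee^{W_i^2/4}=E\Big[(1-V_i/2)^{-1/2}\exp\Big(\frac{\bar W_i^2}{4-2V_i}\Big)\Big]\ge E(1-V_i/2)^{-1/2}+Ef_i.$$
The function $(1-V/2)^{-1/2}$ is 1-Lipschitz on $[0,1]$, so $Ef_i\le E(1-V_i)$. Summing over the $2n$ rows,
$$\sum_iEf_i\le\min(2n,8T/K)\le8TQ/p.$$

By concavity of the logarithm, $\bar W_i^2=4\log(1+f_i)\le4\log(1+Q)+4f_i/Q$. Since $t_i$ is determined by the transcript,
$$E\sum_jI_j=E\sum_it_i(V_i+\bar W_i^2)\le T+4T\log(1+Q)+\frac{4p}{Q}\sum_iEf_i\lesssim T\Lambda.\qquad∎$$

We next reduce classification to estimation. Such reductions were used by Azizyan et al. (2013) and Cai and Zhang (2019). We need one that is uniform in $h$ and allows the covariance matrices to differ. Write $\ell_u$ for the loss under (A.6).

**Lemma 5.** *For fixed $a$ and $h$, every classifier satisfies $\ell_u(D)+\ell_{u'}(D)\gtrsim\|u-u'\|^2$.*

*Proof.* Let $u\ne u'$. Put $\nu_u=\eta_u/\|\eta_u\|$ and $\vartheta=\|\nu_u-\nu_{u'}\|/2$. The vector $u/(1+a\|u\|^2)$ equals $\nu_u/(\mathbf e^T\nu_u)-\mathbf e$. This is a Lipschitz function of $\nu_u$, because $\mathbf e^T\nu_u\ge1/2$. As a function of $u$, it differs from the identity by a map with Lipschitz constant at most $3r_0^2<1$. Thus $\vartheta\gtrsim\|u-u'\|$.

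Let $\bar\ell$ be the larger of the two losses. We may assume $\bar\ell<1$. Put $H^2=h^2(1+\|u\|^2)\le2h^2$, and let $D_u$ be the Bayes rule. The excess error is half the integral, over $\{D\ne D_u\}$, of the absolute difference between the class densities. Hence
$$\mathcal E_u:=e^{H^2/2}\{R(D)-\Phi(-H)\}=\int_{D\ne D_u}\phi_p\{(I+au\mathbf e^T)x\}\sinh(h|\eta_u^Tx|)\,dx,$$
where $\phi_p$ is the standard normal density. The excess error is at most $\ell_uH\phi\{(1-\ell_u)H\}$, and similarly for $u'$. Therefore
$$\mathcal E_u+\mathcal E_{u'}\le3h\bar\ell\,e^{2h^2\bar\ell}.\tag{A.8}$$

The space $\mathcal V=\operatorname{span}(\mathbf e,u,u')$ has dimension two or three. In it, take orthonormal coordinates $t$ along $\nu_u-\nu_{u'}$ and $r$ along $\nu_u+\nu_{u'}$. For $t_0\ge1$, consider the region
$$t_0\le t\le2t_0,\qquad|r|\le\vartheta t_0/2.$$
Restrict the third coordinate of $\mathcal V$, if there is one, to $[-1,1]$. Leave the component $x_\perp$ orthogonal to $\mathcal V$ free.

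On this region, $\eta_u^Tx\ge\vartheta t_0/2$ and $\eta_{u'}^Tx\le-\vartheta t_0/2$. So at every point, $D$ disagrees with one of the two Bayes rules. Both normal densities in the integrals are at least $ce^{-12t_0^2}$ times the standard normal density of $x_\perp$. The region has volume at least $\vartheta$ in $\mathcal V$. Using $\sinh x\ge xe^{x/2}/2$, we obtain
$$\mathcal E_u+\mathcal E_{u'}\gtrsim h\vartheta^2\exp(h\vartheta t_0/4-12t_0^2).$$

With $t_0=1+h\vartheta/192$, the right side is at least $ch\vartheta^2\exp(h^2\vartheta^2/1536)$. Either $2\bar\ell>\vartheta^2/1536$, or comparison with (A.8) gives $\bar\ell\gtrsim\vartheta^2$. In both cases the lemma follows. ∎

### A.6 Proof of Theorem 2(b)

Take $h^2=\Delta/8$ and $\gamma=b/(2h)$. The assumption $\Delta\ge CKb^2$ ensures $k\gamma^2\le r_0^2$. Every $u$ with at most $k$ nonzero entries, all equal to $\gamma$, then gives a model in $\Theta'(K,\Delta,b)$. In particular, its anchor coefficients are at least $2h/\sqrt k\ge b$. Denote its support by $\mathcal M_u$.

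Let $\mathrm{kl}$ be the divergence between Bernoulli laws. We use data processing, the joint convexity of $\mathrm{kl}$, and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

*Sample size.* Let $u'$ have one nonzero entry, placed uniformly. The events $\{\widehat{\mathcal M}=\mathcal M_{u'}\}$ are disjoint errors under $u=0$. Their average probability under $P_0$ is thus at most $\alpha/(p-k)$, while each has probability at least $1-\alpha$ under $P_{u'}$. By (A.7),
$$n\gamma^2EW^2\gtrsim\log(p/\alpha).$$
Here $\gamma^2EW^2$ equals $b^2/4$ for $a=0$ and $2b^2/\Delta$ for $a=1$. This proves the first inequality of (3.2).

*Time.* Let $u'$ have $k$ nonzero entries, placed uniformly. Obtain $u$ by deleting a uniformly chosen one, say in column $j$. The event $\{\widehat{\mathcal M}=\mathcal M_u\}$ has probability at least $1-\alpha$ under $P_u$. Its average probability under $P_{u'}$ is at most $\alpha/k$, since the $k$ possible deletions give disjoint errors.

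Given $u$, the column $j$ is uniform among $p-2k+1\ge p/4$ columns. By (A.7) and Lemma 4,
$$2\gamma^2\mathcal I/p\ge\tfrac78\log(k/\alpha)-\log2\gtrsim\log(K/\alpha).$$
Now $\gamma^2\mathcal I$ equals $b^2T/4$ for $a=0$, and is $O(b^2T\Lambda/\Delta)$ for $a=1$. This proves the second inequality. ∎

### A.7 Proof of Theorem 3(b)

Take $h^2=\Delta/4$. Among the non-anchor coordinates, form $k$ disjoint blocks of size $q=\lfloor p/k\rfloor-1\ge1$. Then $kq\ge p/4$ and $\log(q+1)\gtrsim\log(ep/K)$.

In each block, let $u$ either vanish or have a single entry $\gamma$, where $k\gamma^2\le r_0^2$. Let $u$ vanish elsewhere. All these models belong to $\Theta(K,\Delta)$. Given $D$, let $\hat u$ minimize $\ell_u(D)$ over this finite family. Lemma 5 gives
$$\ell_u(D)\gtrsim\|\hat u-u\|^2\ge\gamma^2\,\#\{\text{blocks on which }\hat u\ne u\}.\tag{A.9}$$

*Sample size.* Choose the blocks independently and uniformly from their $q+1$ possibilities. Set
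$$\gamma^2=\min\{r_0^2/k,\ \log(q+1)/(6nEW^2)\}.$$
Condition on all blocks but one, and let $\pi$ be the probability of estimating that block correctly. Fano's inequality and (A.7) give $\mathrm{kl}\{\pi,1/(q+1)\}\le\frac16\log(q+1)$.

For every $q\ge1$, we have $\mathrm{kl}\{3/4,1/(q+1)\}>\frac16\log(q+1)$. Hence $\pi\le3/4$, and (A.9) gives
$$\sup E\ell\gtrsim\min\Big\{1,\frac{K\log(ep/K)}{nEW^2}\Big\}.\tag{A.10}$$

*Time.* Now let each block independently vanish with probability $1/2$, and otherwise have a uniformly placed entry. Set $\gamma^2=\min\{r_0^2/k,\ p/(8\mathcal I)\}$.

Consider the divergence from a model in which one block vanishes to the model with an added entry in column $j$ of that block. Average it over the block, the column and the values of the other blocks. By (A.7) and Lemma 4, this average is
$$\frac{\gamma^2}{2kq}\sum_jE(I_j\mid\text{the block of }j\text{ vanishes})\le\frac{\gamma^2\mathcal I}{kq}\le\frac12,$$
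where the sum is over the columns in the blocks.

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. The average probability of misjudging whether a block vanishes is therefore at least $1/4$. By (A.9),
$$\sup E\ell\gtrsim\min(1,Kp/\mathcal I).\tag{A.11}$$

For $a=0$, we have $EW^2=\Delta/4$ and $\mathcal I=\Delta T/4$. For $a=1$, we have $EW^2=1$ and $\mathcal I=CT\Lambda$. Thus (A.10) and (A.11) give each of the four terms of $\psi$, truncated at one. ∎

### A.8 Proofs of Corollary 1 and Proposition 1

For Corollary 1, put $x=np/T$ and $L_p=\log(ep/K)$. We have $(1+\Delta)/(1+\Delta/\Lambda)\asymp\min(1+\Delta,\Lambda)$. So the second term of $\psi$ is of no larger order than the first exactly when
$$x\lesssim L_p\min(1+\Delta,\Lambda).\tag{A.12}$$
At $T=T^*$, both $x$ and $p/K$ are at least $L_p$. Hence $\Lambda\ge\log(eL_p)$, and (A.12) holds.

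Conversely, we may assume $x\ge1$. Then (A.12) and $\Lambda\le\log(ex)$ imply $\Lambda\lesssim\log(eL_p)$, and so $T\gtrsim T^*$. Theorem 3 completes the proof. ∎

For Proposition 1, a 1-probe is $w+(d-zz^Tw)/M$. Under (4.1), it has mean $v(w)$. By the Cauchy–Schwarz inequality, its coordinate variances are $O(1+\|w\|^2)$. Section A.2 uses the distribution only through these two properties and the independence of distinct probes. It therefore applies with $\Lambda=1$.

For the converse, use (A.6) with $a=1$ and $h^2=\Delta/4$. Take $\mathbf e$ to be the first coordinate vector, and replace $Z_1$ by a random sign. The formulas for $\Sigma$, $\beta$ and $\Delta_p$ still hold, and (4.1) holds with $\nu=3$.

Now $W^2=1$, so (A.7) holds with $\sum_jI_j\le T$. The second argument of Section A.7 shows that every estimator $\hat u$ taking values in the block family has average squared error at least $c\min(1,Kp/T)$. Since $\beta$ equals $2hu$ on the blocks, the claim follows by rounding $w/(2h)$ on the blocks to the nearest member of that family. ∎
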